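# When Is Optimal Temporal Logic Synthesis Polynomial in Both Team and Workspace Size? Explicit Rates and a Dichotomy for Robots That Can Wait

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimal control synthesis from a global linear temporal logic task for $N$ robots, each modeled by a weighted transition system with at most $W$ states in which waiting is free. The failure probability of the STyLuS\* algorithm decays exponentially, but at a rate that can be exponentially small in $N$. We write tasks as negation-free formulas over propositions of two types, "every robot is in its set" and "some robot is in its set." Suppose that the task has $k$ propositions of the second type and that some optimal plan splits into at most $m$ phases. We give a sampling algorithm that misses the optimum with probability at most $e^{-\rho n}$ after $n$ iterations. Both $1/\rho$ and the cost of an iteration are $(NW)^{O(km+1)}$, up to factors that depend only on the formula and on $m$. We then prove a decidable dichotomy for all such formulas without the next operator. In the first case the number of phases is bounded, and every fixed conjunction of such formulas is solved exactly in time polynomial in both $N$ and $W$. In the second case, three independent copies of the formula with two visit goals and two patrol goals make optimal synthesis NP-hard, provided that the cost gives positive weight to both prefix and suffix.

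## I. Introduction

Missions for robots can often be written in Linear Temporal Logic (LTL), and motion plans can then be synthesized automatically [1]. Optimal team plans are classically obtained by searching the product of the robots' transition systems with a Büchi automaton [2]. For $N$ robots with $W$ states each, this product has on the order of $W^N$ states.

Kantaros and Zavlanos [3] replaced the product by a randomly grown tree. Their algorithm STyLuS\* [4] biases the tree toward accepting states, and their main theorem bounds its failure probability by exponentially decaying terms. The exponents are sums of probabilities of sampling particular team states. These probabilities are products over the robots, so the bound gives no polynomial running time. Section V shows that STyLuS\* with a constant bias can need exponentially many iterations even for a reachability task.

Related methods use sampling in continuous space [5] or integer programming [6]. The exact algorithm MT\* [7] enumerates the cycles of an abstract graph, plans for each robot separately, and synchronizes the results. We know of no worst-case bound polynomial in both $N$ and $W$ for these methods, and a recent survey still identifies scalability as the main multi-robot challenge [8].

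In this paper we obtain such a bound and identify the task patterns that admit it. We add one assumption to the model of [4], namely that robots can wait at no cost. The scalability experiments of [4] also allow waiting at every state, and without waiting even reachability is NP-hard. We prove two main results.

1. **An explicit rate (Theorem IV.5).** For every LTL task, we give a rate of convergence to the optimum that is governed by the number of *phases* of an optimal plan instead of its length. For a fixed formula and a bounded number of phases, the inverse rate and the work per iteration are polynomial in $N$ and $W$. The robots may be heterogeneous, and their graphs may be directed.
2. **A dichotomy (Theorem IV.7).** For negation-free formulas without the next operator, one decidable inequality determines whether the number of phases is bounded. If it fails, a conjunction of three copies of the formula with visit and patrol goals is NP-hard to optimize when both prefix and suffix carry weight.

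Several ideas have precedents. Planning separately along a common symbolic run is used in MT\* [7]. Our key structural step shows that few robots need to coordinate in each phase. Its closest predecessor is due to Bousquet et al. [9], who bound the number of tapes in *tape reconfiguration* in terms of the alphabet size. That problem concerns feasibility under one coverage constraint on undirected, unweighted graphs, whereas we preserve optimal cost under a temporal task on directed graphs. Our matching argument is a form of crown reduction [10]. The inequality in the dichotomy is modeled on the characterization of polynomial closure by Pin and Weil [11]. Classifying constraints by the complexity of their conjunctions follows Schaefer [12], and dichotomies for other problems with a fixed regular constraint appear in [13], [14].

Section II formulates the problem and Section III gives the algorithm. Section IV contains the convergence analysis and the dichotomy. Section V treats examples and limitations.

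## II. Problem Formulation

**Definition II.1 (wTS).** Robot $i\in\{1,\dots,N\}$ is modeled by a *weighted transition system*. This is a directed graph on a set $\mathcal Q_i$ of at most $W$ states, $W\ge2$, with an initial state and nonnegative rational edge weights $w_i$. Unless stated otherwise, we assume *free waiting*: every state has a self-loop of weight zero.

A team state is a tuple $q=(q_1,\dots,q_N)$. In a team step every robot traverses one edge, and the weight $w$ of the step is the sum of the edge weights.

**Definition II.2 (Plan).** A *plan* $\tau$ is a sequence $q(0),\dots,q(K)$ of team states that starts at the initial state and proceeds by team steps, together with a *junction* $s\in\{0,\dots,K-1\}$ such that $q(K)=q(s)$. The part after the junction is repeated forever. For a given rational $\beta\in[0,1]$, its cost is

$$J(\tau)=\beta\sum_{t<s}w(q(t),q(t+1))+(1-\beta)\sum_{s\le t<K}w(q(t),q(t+1)).$$

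Plans of subteams are defined in the same way.

**Definition II.3 (Pattern).** Let $\mathcal A$ be a set of $p$ *universal* placeholders and $\mathcal E$ a disjoint set of $k$ *existential* placeholders. A *pattern* is a formula built from placeholders, true and false using $\wedge$, $\vee$, next ($\bigcirc$), until ($\mathcal U$) and release, and hence also $\Diamond$ and $\square$. An *interpretation* gives a set $S_{i,x}\subseteq\mathcal Q_i$ for each robot $i$ and placeholder $x$. At a team state $q$:

- $a\in\mathcal A$ holds if $q_i\in S_{i,a}$ for every $i$;
- $e\in\mathcal E$ holds if $q_i\in S_{i,e}$ for some $i$, called a *witness* of $e$.

Every task in the sense of [4] is an interpreted pattern: push the negations inward and make each literal an existential placeholder. Usually far fewer placeholders suffice. A conjunction of single-robot conditions over any number of robots is one universal placeholder, and its negation is one existential placeholder.

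Let $\Sigma=2^{\mathcal A\cup\mathcal E}$, and let $\sigma_t\in\Sigma$ be the set of placeholders that hold at $q(t)$. The *word* of $\tau$ is $u\triangleright v$, where $u=\sigma_0\cdots\sigma_{s-1}$, $v=\sigma_s\cdots\sigma_{K-1}$, and $\triangleright$ is a separator. It *denotes* the infinite word $uv^\omega$. We write $\tau\models\phi$ if the word of $\tau$ belongs to

$$\mathcal L_\phi=\{u\triangleright v:\ u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\models\phi\}.$$

**Problem 1.** Given the transition systems, a pattern $\phi$ and an interpretation, find a plan $\tau\models\phi$ of minimum cost.

Every accepting prefix-suffix path of the product automaton of [4] projects to such a plan with the same cost. A solution of Problem 1 is therefore at least as cheap as any output of STyLuS\*.

### A. A Solution to Problem 1

A *stretching* of a word or a walk repeats each of its entries a finite, positive number of times. We use three facts.

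- **(F1)** $\mathcal L_\phi$ is accepted by a deterministic finite automaton $\mathcal D$ that is computable from $\phi$ [15]. Let $D$ be its number of states.
- **(F2)** Adding placeholders to letters of an infinite word preserves the satisfaction of a pattern, since all its operators are monotone.
- **(F3)** A formula without $\bigcirc$, called *next-free*, has the same truth value on an infinite word and on all its stretchings [16].

By (F1), once the junction state is fixed, Problem 1 is a shortest path problem in the product of the team graph with $\mathcal D$. So an optimal plan exists whenever the task is feasible. This direct method takes time exponential in $N$.

## III. Sampling-Based Optimal Control Synthesis

Algorithm 1 samples two objects. A *schedule* prescribes the order in which universal placeholders must hold. A small *core* of robots is made responsible for all existential placeholders. Given these, every robot outside the core can plan alone.

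> **Algorithm 1.** *Input:* an instance of Problem 1, a phase budget $m\ge1$, and a number of iterations.
>
> Set $r=\min\{N,3km\}$. In each iteration:
> 1. Draw uniformly and independently a schedule of order at most $m$ and a set $R$ of $r$ robots.
> 2. Compute an optimal individual plan for each robot outside $R$.
> 3. Compute an optimal core plan for $R$.
> 4. If all these plans exist, merge them into a team plan.
>
> Return the cheapest team plan found.

### A. Schedules

A *schedule of order* $m'$ consists of an index $j\in\{0,\dots,m'-1\}$ and pairs $(A_h,d_h)$ with $A_h\subseteq\mathcal A$ and $d_h\in\{1,W\}$, for $h=1,\dots,m'$. We expand it as

$$B_0B_1\cdots B_{L-1}=A_1^{d_1}\cdots A_{m'}^{d_{m'}},\qquad s_0=d_1+\dots+d_j .$$

For $m'\le m$ we have $L\le mW$. The number of schedules of order at most $m$ is

$$\sum_{m'=1}^m m'\,2^{(p+1)m'}\le m\,2^{(p+1)m+1}.\tag{1}$$

A state of robot $i$ *obeys* $B\subseteq\mathcal A$ if it lies in $S_{i,a}$ for all $a\in B$.

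### B. Construction of Individual Plans

An *individual plan* of robot $i$ is a plan $\hat q_i(0),\dots,\hat q_i(L)$ with junction $s_0$ such that $\hat q_i(l)$ obeys $B_l$ for all $l<L$. An optimal one is found by trying every junction state and running dynamic programming over $l$.

### C. Construction of Core Plans

A *core plan* consists of a plan $q_R(0),\dots,q_R(K)$ of the subteam $R$, with junction $s$, and a nondecreasing surjection $g:\{0,\dots,K\}\to\{0,\dots,L\}$. It must satisfy three conditions.

1. We have $s=\min g^{-1}(s_0)$ and $K=\min g^{-1}(L)$.
2. At each time $t<K$, every robot in $R$ obeys $B_{g(t)}$.
3. The letters $B_{g(t)}\cup\{e\in\mathcal E: e\text{ has a witness in }R\text{ at time }t\}$, for $t<K$, form a word of $\mathcal L_\phi$ when $\triangleright$ is placed before time $s$.

To find an optimal core plan, try every junction state $q_R^*$ and solve the following shortest path problem. A node consists of an index $l<L$, a state of $R$ that obeys $B_l$, and the state of $\mathcal D$ after the current letter. An edge makes one step of $R$ and keeps or increments $l$. Its weight is multiplied by $\beta$ if it starts at an index below $s_0$, and by $1-\beta$ otherwise. At the first node with index $s_0$, the subteam must be at $q_R^*$, and $\mathcal D$ reads $\triangleright$ before that node's letter. The path ends with a step to $q_R^*$ from a node with index $L-1$ and an accepting state of $\mathcal D$.

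### D. Construction of Team Plans

Let $R$ follow its core plan, and place each robot $i\notin R$ at $\hat q_i(g(t))$ at time $t$. This only inserts waits into the individual plans, and condition 1 aligns the junctions. The result is a team plan whose cost is the sum of the costs of its parts.

All robots obey $B_{g(t)}$ at time $t$, so each team letter contains the corresponding letter in condition 3. By (F2), every plan produced by Algorithm 1 satisfies $\phi$.

### E. Complexity Analysis

The dynamic program for one robot takes $O(LW^3)$ operations. The core requires at most $W^r$ shortest path computations, each on at most $W^rLD$ nodes of out-degree $O(W^r)$. The merged plan has at most $W^rLD$ steps. One iteration therefore takes

$$\tilde O\big(N\,m\,D\,W^{3r+4}\big)\tag{2}$$

arithmetic operations, where $\tilde O$ hides factors polynomial in $p$, $k$, $r$ and $\log(mDW)$.

## IV. Convergence Analysis

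We first show completeness and optimality, then derive the rate, and finally determine when the rate is polynomial. All three rest on the following notion.

For $z\in\Sigma^+$, the *flattening* $z^\flat$ is obtained by deleting from every letter of $z$ each universal placeholder that is absent from some letter of $z$. Existential placeholders are left unchanged.

**Definition IV.1 (Phases).** A *decomposition* of $u\triangleright v\in\mathcal L_\phi$ writes $u=z_1\cdots z_j$ and $v=z_{j+1}\cdots z_m$ with nonempty factors, called *phases*. It is *valid* if the word stays in $\mathcal L_\phi$ whenever all phases are flattened and those of length at least two are then stretched arbitrarily.

The *phase number* of the word is the least number of phases in a valid decomposition. We write $\mu(\tau)$ for the phase number of the word of a plan, and $\mu(\phi)$ for the supremum of the phase numbers over $\mathcal L_\phi$.

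The decomposition into single letters is valid, so $\mu(\tau)\le K$. A single phase may be arbitrarily long, and existential placeholders may change arbitrarily often within it. The number $\mu(\phi)$ does not depend on the robots or the interpretation.

### A. Completeness and Optimality

The following two propositions are proved in the Appendix.

**Proposition IV.2 (Small cores).** *Suppose that a plan spells $z\in\Sigma^+$ during an interval in which robot $i$ follows the walk $P_i$. There is a set $R_z$ of at most $3k$ robots with the following property. For every $R\supseteq R_z$, the word $z$ and the walks $P_i$, $i\in R$, have stretchings of a common length at least $W$ such that, at every time, each existential placeholder in the stretched word has a witness in $R$.*

**Proposition IV.3 (Successful samples).** *Let $\tau\models\phi$ and $\mu(\tau)\le m$. There are a schedule of order at most $m$ and a set $R^*$ of at most $r$ robots such that every iteration that draws this schedule and a set $R\supseteq R^*$ produces a team plan of cost at most $J(\tau)$.*

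**Theorem IV.4 (Completeness and optimality).** *Assume free waiting and that Problem 1 is feasible. Run Algorithm 1 for all $m\ge1$, giving budget $m$ the share $1/(m(m+1))$ of the computing time. Then an optimal plan is found in finite time with probability one.*

*Proof.* An optimal plan has a finite phase number $m$. By Proposition IV.3, the independent iterations with that budget each succeed with a fixed positive probability. ∎

### B. Rate of Convergence

**Theorem IV.5 (Convergence rate to the optimum).** *Assume free waiting. Let $\phi$ be any pattern, and let $\tau\models\phi$ satisfy $\mu(\tau)\le m$. After $n$ iterations, Algorithm 1 has found a plan that satisfies $\phi$ and costs at most $J(\tau)$ with probability at least*

$$1-e^{-\rho n},\qquad\text{where}\quad \frac1\rho=m\,2^{(p+1)m+1}\binom Nr,\quad r=\min\{N,3km\}.\tag{3}$$

*In particular, if $\phi$ is fixed and $\mu(\phi)\le m$ for a constant $m$, then (3) bounds the probability of finding an optimal plan on every feasible instance. In that case Problem 1 can also be solved deterministically with $(NW)^{O(km+1)}$ arithmetic operations, up to a factor depending only on $\phi$ and $m$.*

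*Proof.* We bound the success probability of one iteration and then use independence. By (1), there are at most $1/\rho$ pairs of a schedule and a core, and they are equally likely. By Proposition IV.3, at least one pair succeeds. So all $n$ iterations fail with probability at most $(1-\rho)^n\le e^{-\rho n}$.

If $\mu(\phi)\le m$, we may take $\tau$ to be optimal. Enumerating all pairs then finds an optimal plan or shows that no plan exists. The operation count follows from (2) and $\binom Nr\le N^r$. ∎

**Remark IV.6 (Dependence on the instance).** For a given $m$, the rate (3) does not depend on $W$, on the weights, or on the length of the plan. If $k=0$, it does not depend on $N$ either, and the cost of an iteration is linear in $N$. If $m$ is unknown, the time sharing of Theorem IV.4 loses only a factor $m(m+1)$.

### C. Patterns with a Polynomial Rate

Fix a next-free pattern $\psi$. For $z,z'\in\Sigma^+$, write $z\sqsubseteq z'$ if

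$$xzy\in\mathcal L_\psi\ \Longrightarrow\ xz'y\in\mathcal L_\psi\qquad\text{for all }x,y\in(\Sigma\cup\{\triangleright\})^*.$$

This preorder is compatible with concatenation. Let $\equiv$ be the associated equivalence. By (F1), the semigroup $M=\Sigma^+/{\equiv}$ is finite and, together with its order, computable. Call $z$ *idempotent* if $zz\equiv z$.

For $U\subseteq\mathcal A$, let $z-U$ be the word obtained by deleting $U$ from every letter. By (F2), $z-U\sqsubseteq z$. An *obstruction* is a pair $(z,a)$ such that $z$ is idempotent, $a\in\mathcal A$ is absent from some letter of $z$, and

$$z\not\sqsubseteq z\,(z-a)\,z.$$

Informally, an obstruction is a repeatable behavior in which a team-wide condition is dropped but has to be restored in every repetition.

**Theorem IV.7 (Dichotomy).** *Assume free waiting, and let $\psi$ be a next-free pattern. It is decidable whether $\psi$ has an obstruction.*

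*(a) If $\psi$ has no obstruction, then $\mu(\psi)$ is finite, with a computable bound. The same holds for every formula built from such patterns by $\wedge$ and $\vee$. For each fixed formula of this kind, Problem 1 is solvable in time polynomial in $N$, $W$ and the encoding length of the weights.*

*(b) If $\psi$ has an obstruction, then $\mu(\psi)=\infty$. Let $\psi^0,\psi^1,\psi^2$ be copies of $\psi$ on disjoint placeholders, let $b_1,\dots,b_4$ be new universal placeholders, and put*

$$\Phi=\psi^0\wedge\psi^1\wedge\psi^2\wedge\Diamond b_1\wedge\Diamond b_2\wedge\square\Diamond b_3\wedge\square\Diamond b_4 .$$

*For every fixed rational $\beta\in(0,1)$, it is NP-hard to decide, given the robots, an interpretation and a bound $C$, whether some plan satisfies $\Phi$ at cost at most $C$.*

*Proof.* For (a), we extend the inequality from one placeholder to a full flattening, and then merge phases using Ramsey's theorem. For (b), we use the obstruction to let one robot force all the others through a common sequence of conditions.

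*Decidability.* Fix $a\in\mathcal A$. Map each $z$ to the triple consisting of the class of $z$, the class of $z-a$, and the bit indicating whether $a$ is absent from some letter of $z$. This is a morphism into the finite semigroup $M\times M\times(\{0,1\},\vee)$. Its image is generated by the images of the letters, so it can be computed. The triple determines whether $(z,a)$ is an obstruction.

*Part (a), step 1.* We show that every idempotent $z$ satisfies

$$z\sqsubseteq z\,z^\flat z.\tag{4}$$

Since $M$ is finite, there is $h\ge2$ such that all $h$-th powers are idempotent. Let $a_1,\dots,a_f$ be the universal placeholders absent from some letter of $z$. Put $z_l=(z-\{a_1,\dots,a_l\})^h$ for $0\le l\le f$. Then $z_l\sqsubseteq z^h\equiv z$.

For $l\ge1$, the word $z_{l-1}$ is idempotent, $a_l$ is absent from one of its letters, and $z_l=z_{l-1}-a_l$. As there is no obstruction,

$$z_{l-1}\sqsubseteq z_{l-1}z_lz_{l-1}\sqsubseteq z\,z_l\,z .$$

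Starting from $z\equiv zz_0z$ and using $zz\equiv z$, induction gives $z\sqsubseteq zz_lz$ for every $l$. Hence $z\sqsubseteq z(z^\flat)^hz\sqsubseteq zz^\flat z^{h-1}z\equiv zz^\flat z$, which is (4).

*Part (a), step 2.* By Ramsey's theorem, there is a computable $T$ such that every coloring of the pairs of $T$ points with $|M|$ colors has a monochromatic set of five points. Take a word of $\mathcal L_\psi$ and a valid decomposition with the fewest phases. By (F3), validity only requires that the word with all phases flattened lies in $\mathcal L_\psi$.

Suppose that one side of $\triangleright$ has at least $T$ phases. Color each pair of phase boundaries on that side by the class of the concatenated flattened phases between them. Let $t_1<\dots<t_5$ be monochromatic. Let $x$, $z$ and $y$ be these concatenations from $t_1$ to $t_2$, from $t_2$ to $t_4$, and from $t_4$ to $t_5$. Then $x\equiv z\equiv y\equiv xz$, so $z$ is idempotent. By (4),

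$$xzy\equiv z\sqsubseteq zz^\flat z\equiv xz^\flat y .$$

The word $z^\flat$ is also the flattening of the original factor from $t_2$ to $t_4$. That factor contains at least two phases, and merging them gives a smaller valid decomposition. This contradiction shows that $\mu(\psi)\le2T$.

For next-free patterns, every refinement of a valid decomposition is valid by (F2) and (F3). Taking common refinements gives $\mu(\psi_1\wedge\psi_2)\le\mu(\psi_1)+\mu(\psi_2)$. Also $\mu(\psi_1\vee\psi_2)\le\max\{\mu(\psi_1),\mu(\psi_2)\}$. Theorem IV.5 completes (a).

*Part (b), unbounded phase number.* Let $(z,a)$ be an obstruction. Since $z$ is idempotent, there are $x,y$ such that

$$xz^jy\in\mathcal L_\psi\quad\text{and}\quad xz^j(z-a)z^{j'}y\notin\mathcal L_\psi\qquad\text{for all }j,j'\ge1.\tag{5}$$

In a decomposition of $xz^{m+2}y$ into at most $m$ phases, one of the $m$ inner copies of $z$ lies within a single phase. Flattening deletes $a$ from that copy. By (F2) and (5), the decomposition is not valid. Hence $\mu(\psi)=\infty$.

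*Part (b), construction.* It is NP-complete to decide whether a given set of binary strings has a common subsequence of a given length $\ell$ [17]. We may assume that $\ell\ge1$ and that no string is shorter than $\ell$.

Write $z=z'\eta z''$, where the letter $\eta$ does not contain $a$. The separator $\triangleright$ occurs either in $y$ (*Case 1*) or in $x$ (*Case 2*). In Case 1 we repeat the last letter of $y$, so that at least two letters follow $\triangleright$. This preserves (5) by (F3). All states below have free self-loops.

Robot 1 is the *leader*. Each of its states carries one letter for each copy $\psi^c$, and belongs to the sets of exactly those placeholders of $\psi^c$ that this letter contains. Its graph has four parts.

- An opening path starts at the initial state, spells $xzz'\eta$ in all three copies, and ends at a state $\lambda_0$.
- For $j=1,\dots,2\ell$, *round* $j$ leads from $\lambda_{j-1}$ to $\lambda_j$. Odd rounds offer two routes, of types $0$ and $1$. Even rounds offer one route, of type $2$. On a route of type $c$, the states after $\lambda_{j-1}$ up to and including $\lambda_j$ spell $z''\,z\,z'\eta$ in copy $c$ and carry $\eta$ in the other copies. The states spelling the middle factor $z$ form the *test* of the route.
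- A closing path continues after $\lambda_{2\ell}$ and spells $z''y$ in all copies.
- The separator has no state of its own. An edge leads from the last state back to the state $\lambda_*$ that carries the first letter after $\triangleright$.

If the leader takes $n_c$ routes of type $c$, it spells a stretching of $xz^{2n_c+2}y$ in copy $c$. Each test of type $c$ is an inner copy of $z$ in this word.

Each input string $\gamma_1\cdots\gamma_d$ gives one *follower*. Its graph is a path that starts at an untagged *home* state and continues through states tagged $2,\gamma_1,2,\dots,\gamma_d,2$. The last tagged state leads to a new untagged terminal state in Case 1, and back home in Case 2.

A follower's existential sets are empty. Its set for the copy $a^c$ of $a$ consists of its untagged states and its states tagged $c$. Its sets for the other universal placeholders of the copies contain all its states. Thus the followers can only remove $a^0,a^1,a^2$ from the leader's letters.

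Let $b_1$ say that the leader is at $\lambda_0$ and every follower is at its first tagged state. Let $b_2$ say that the leader is at $\lambda_{2\ell}$ and every follower is at its last tagged state. The remaining data depend on the case.

- In Case 1, let $b_3$ and $b_4$ say that the leader is at its last and its second-to-last state, respectively. All weights are zero, and $C=0$.
- In Case 2, interpret $b_3$ as $b_1$ and $b_4$ as $b_2$. Every edge other than a self-loop has weight one. Put $C=\beta\ell_0+(1-\beta)\ell_1$, where $\ell_0$ is the distance from the leader's initial state to $\lambda_*$, and $\ell_1$ is the sum over all robots of the length of one lap. All laps of the leader have the same length.

The construction takes polynomial time.

*Part (b), from a subsequence to a plan.* Let $c_1\cdots c_\ell$ be a common subsequence. The leader takes routes of types $c_1,2,\dots,c_\ell,2$. The followers move only while it waits at a state $\lambda_j$, where its letters contain no $a^c$.

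At $\lambda_0$ the followers first make $b_1$ true. Before each round they advance to their matched state, whose tag is the type of that round. At $\lambda_{2\ell}$ they make $b_2$ true and then step to an untagged state. The junction is the leader's first arrival at $\lambda_*$, and the suffix is one lap.

The followers never remove a placeholder from the leader's letters. By (5) and (F3) the plan satisfies $\Phi$, and its cost is $C$.

*Part (b), from a plan to a subsequence.* Let a plan satisfy $\Phi$ at cost at most $C$.

In Case 1, the goals $b_3$ and $b_4$ force the leader around its final cycle forever. Apart from that cycle and the self-loops, all graphs are acyclic. So each round is traversed exactly once.

In Case 2, both $b_1$ and $b_2$ hold during the suffix, so every robot makes at least one lap in the suffix. The leader also needs at least $\ell_0$ moves in the prefix. Since $0<\beta<1$, the cost bound forces equality throughout. The followers stay home during the prefix, the leader's prefix ends at $\lambda_*$, and every robot makes exactly one lap in the suffix. Here $\lambda_*$ strictly precedes $\lambda_0$. So every traversal of a round repeats its traversal in the first period, and we consider that period.

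In both cases, $b_1$ holds before all tests and $b_2$ holds after them. Between those two times each follower moves monotonically along its tagged states.

Suppose that $a^c$ were false throughout a test of type $c$. The team's infinite word in copy $c$ would then be contained, letter by letter, in a stretching of the infinite word denoted by some $xz^j(z-a)z^{j'}y$ with $j,j'\ge1$. By (5), (F2) and (F3), it would violate $\psi^c$.

Hence each test contains a time at which every follower's tag equals the type of the test. Consecutive tests have different types, so each follower advances strictly between these times. The types of the $\ell$ odd rounds therefore form a common subsequence of the input strings. ∎

**Remark IV.8 (Scope of the dichotomy).** Consider a library of next-free patterns that contains $\Diamond a$ and $\square\Diamond a$, and form missions as conjunctions of copies of its members. For $0<\beta<1$, either every mission has a polynomial rate, or some mission with seven conjuncts is NP-hard. In the second case, no sampler for that mission has both an inverse-polynomial rate and polynomial-time iterations unless $\mathrm{NP}=\mathrm{RP}$. The theorem does not classify single copies of obstructed patterns, or restricted interpretations of them.

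## V. Case Studies

The studies in this section are analytical. The proofs of the propositions are in the Appendix.

### A. Common Mission Patterns

The Ramsey bound on $\mu$ is very large, but familiar missions have a linear bound. Let $\theta$ range over the next-free patterns without universal placeholders, and consider the grammar

$$\chi::=\theta\mid a\mid\chi\wedge\chi,\qquad \phi::=\chi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\square\chi\mid\chi\,\mathcal U\,\phi\mid\square\Diamond\phi.\tag{6}$$

It includes $\Diamond\phi=\mathrm{true}\,\mathcal U\,\phi$. It covers sequencing, surveillance, obstacle avoidance, recurring rendezvous, and posts that must always be staffed by some robot.

**Proposition V.1 (Linear phase bound).** *If $\phi$ is generated by (6) with $\nu$ applications of the last two rules, then $\mu(\phi)\le2\nu+3$.*

The criterion of Theorem IV.7 also applies outside (6). The response pattern $\square(e\vee\Diamond a)$ has no obstruction, because any $a$ deleted from the middle factor of $zzz$ occurs again in the last factor. In contrast, $\square(e\vee a)$ and $\square(e\vee(e'\,\mathcal U\,a))$ are obstructed by an idempotent power of the two-letter word $\{a\}\{e\}$.

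The first benchmark of [4], with its first conjunct read according to the verbal description there, is

$$\square\big(\xi_1\to\bigcirc(\neg\xi_1\,\mathcal U\,\xi_2)\big)\wedge\bigwedge_{j\in\{1,3,4,5\}}\square\Diamond\xi_j\wedge(\neg\xi_1\,\mathcal U\,\xi_5)\wedge\square\neg\xi_6\wedge\Diamond(\xi_7\vee\xi_8).$$

Suppose that each $\xi_j$ is a conjunction of single-robot conditions, as in the example displayed in [4]. Then $k=2$, and the conjuncts after the first form a formula of (6) with $\nu=6$.

Let a satisfying plan $\tau$ have $c$ positions at which $\xi_1$ holds. Add to the marked positions in the proof of Proposition V.1 each of these positions and the first later position at which $\xi_2$ holds. Marked positions are neither altered nor stretched, so the first conjunct is preserved too. Hence $\mu(\tau)\le15+4c$. The rate is thus polynomial in $N$ and $W$ whenever some optimal plan has a bounded number of such positions.

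### B. Comparison with STyLuS\*

Give each robot the states *start*, *goal* and *trap*, with self-loops and with edges from start to the other two states. Let the task be $\Diamond a$, where $a$ says that all robots are at goal.

**Proposition V.2 (Exponential separation).** *On this instance, STyLuS\* with a constant bias parameter $p_{\rm new}\in(1/2,1)$ finds a feasible prefix within $n$ iterations with probability at most $n\big((1+p_{\rm new})/2\big)^N$.*

For the same instance, Proposition V.1 and Theorem IV.5 give $m=5$ and $\rho=1/10240$ for every $N$, with iterations of cost linear in $N$.

### C. The Role of the Parameters and of Waiting

**Proposition V.3 (Limits).**

*(i) The pattern $\square(e_1\wedge\dots\wedge e_k)\wedge\Diamond a$ has phase number at most $5$. Under the Exponential Time Hypothesis, no deterministic algorithm decides its feasibility in time $f(k)(NW)^{o(k)}$ for any computable $f$, even with free waiting.*

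*(ii) Without the waiting assumption, feasibility of $\Diamond a$ is NP-hard.*

So, for constant $m\ge5$, the linear dependence on $k$ of the exponent in Theorem IV.5 is optimal under that hypothesis.

## VI. Conclusion

For robots that can wait at no cost, we gave an explicit rate of convergence to an optimal LTL plan. For a fixed formula with boundedly many phases, it yields exact synthesis in time polynomial in both team and workspace size. For next-free patterns, a decidable inequality separates this case from one in which a short conjunction is already NP-hard. The exponents can be large, and we make no claim about practical speed on the benchmarks of [4]. As in the basic problem of [4], the robots interact only through the task, so pairwise collision avoidance is not covered by the polynomial bounds. Extending the dichotomy to the next operator remains open.

## Appendix: Proofs of Propositions

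### A. Proof of Proposition IV.2

Choose a set $I$ of at most $k$ robots that witnesses all existential placeholders of the first letter of $z$. Choose a set $F$ in the same way for the last letter. Form a bipartite graph between $\mathcal E$ and the robots outside $I\cup F$, joining $e$ to $i$ if $P_i$ visits $S_{i,e}$.

By König's theorem, this graph has a matching and a vertex cover of equal size, which is at most $k$. Let the cover consist of placeholders $\mathcal E_0$ and robots $R_0$. Every cover vertex is matched, and every matching edge has exactly one end in the cover. So the placeholders $e\in\mathcal E_0$ are matched to distinct robots $i_e\notin R_0$. Put

$$H=\{i_e:e\in\mathcal E_0\},\qquad R_z=I\cup F\cup R_0\cup H.$$

Then $|R_z|\le2k+|R_0|+|\mathcal E_0|\le3k$, and $H$ is disjoint from $I\cup F\cup R_0$. Given $R\supseteq R_z$, retime the walks in three stages.

1. The robots in $R\setminus H$ wait at their first states. Each $i_e$ advances along its walk to a state of $S_{i_e,e}$ and waits there. The robots in $I$ witness the first letter of $z$ throughout.
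2. The robots in $H$ wait, while those in $R\setminus H$ execute their walks with the original timing.
3. The robots in $R\setminus H$ wait at their last states while those in $H$ finish their walks. Then all wait until the length is at least $W$. The robots in $F$ witness the last letter of $z$ throughout.

It remains to check stage 2. Let $e$ occur in the current letter of $z$, with original witness $i$. If $i\in I\cup F\cup R_0$, then $i$ is still a witness. Otherwise $\{e,i\}$ is an edge of the bipartite graph and $i$ is not in the cover. Hence $e\in\mathcal E_0$, and the waiting robot $i_e$ is a witness. The required stretching of $z$ repeats its first and last letters. ∎

### B. Proof of Proposition IV.3

Take a valid decomposition $z_1\cdots z_j\triangleright z_{j+1}\cdots z_{m'}$ of the word of $\tau$, with $m'\le m$. Call a phase *long* if it has at least two letters. Let $A_h$ be the set of universal placeholders that hold throughout $z_h$. Let $d_h=W$ for long phases and $d_h=1$ otherwise. Together with $j$, this defines the schedule.

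Let $R^*$ consist of $R_{z_h}$ for each long phase and of one witness for each existential placeholder of each one-letter phase. Then $|R^*|\le\min\{N,3km\}=r$. Fix $R\supseteq R^*$.

Consider a robot $i\notin R$. In each long phase, erase the cycles from its walk and pad the resulting path with waits to exactly $W$ states. The endpoints are unchanged, and all states still obey $A_h$. Keep the one-letter phases, the steps between phases, and the closing step. This gives an individual plan that costs at most the share of robot $i$ in $J(\tau)$.

For the robots in $R$, retime each long phase by Proposition IV.2 and keep everything else. Only waits are inserted, so their cost is unchanged and they still obey $A_h$ in phase $h$. A long phase now has at least $W$ positions. We can therefore let $g$ map the positions of each phase monotonically onto its $d_h$ schedule indices, and the final time to $L$. This gives conditions 1 and 2 of Section III-C.

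In a long phase, the letters in condition 3 contain those of a stretching of $z_h^\flat$. In a one-letter phase, the letter contains $z_h$. Validity and (F2) give condition 3.

Thus all subproblems are feasible, and their optimal costs sum to at most $J(\tau)$. ∎

### C. Proof of Proposition V.1

Fix $u\triangleright v$. Each time $t$ of $uv^\omega$ corresponds to a position $[t]$ of $uv$. We prove the following by induction on (6). If $\phi$ holds at $t$, then at most $\nu$ positions can be marked so that $\phi$ still holds at $t$ after flattening any decomposition in which $[t]$ and the marked positions are one-letter phases.

- A formula $\theta$ is unaffected by flattening, and a placeholder $a$ survives at $[t]$. The Boolean cases follow by taking unions of marks.
- For $\square\chi$, the times from $t$ onward form whole phases. The universal conjuncts of $\chi$ hold throughout these phases, so they survive.
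- For $\chi\,\mathcal U\,\phi'$, choose a witnessing time $t'\ge t$, mark $[t']$, and apply induction at $t'$. The times $t,\dots,t'-1$ form whole phases, so $\chi$ survives there.
- For $\square\Diamond\phi'$, choose $t'\ge|u|$ at which $\phi'$ holds, mark $[t']$, and apply induction. By periodicity, $\phi'$ holds infinitely often after flattening.

Apply this at $t=0$. There are at most $\nu+1$ required one-letter phases, and the first is at position $0$. Each is followed by at most one unmarked gap, which we take as a phase. The separator splits at most one gap. This gives at most $2\nu+3$ phases, and the decomposition is valid by (F3). ∎

### D. Proof of Proposition V.2

The sampler of [4] selects a tree node and draws a successor independently for each robot. A robot at start is sent to trap with probability $(1-p_{\rm new})/2$ if its draw is biased, and with the larger probability $1/3$ if its draw is uniform. A trapped robot remains trapped.

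Until a trap-free team state other than the initial one is sampled, every tree node has either the initial team state or a trapped robot. Conditional on any such history, the next sample is trap-free with probability at most $((1+p_{\rm new})/2)^N$. A feasible prefix requires a trap-free sample other than the initial state, so a union bound over $n$ iterations gives the claim. ∎

### E. Proof of Proposition V.3

(i) The phase bound follows from Proposition V.1. Under the Exponential Time Hypothesis, the existence of a $\kappa$-clique in an $n$-vertex graph cannot be decided in time $f(\kappa)n^{o(\kappa)}$ [18]. As in [9], we use coverage constraints to synchronize the robots.

Encode vertices by $\lceil\log_2n\rceil$ bits. For $i=1,\dots,\kappa$, let robot $i$ be a partial deterministic automaton that reads $\kappa$ valid vertex codes, stores the $i$-th vertex, and checks that it is adjacent to every later one. Its state also records the number of bits read and the last bit, initially $0$. It needs $O(\kappa n^2\log n)$ states. Add free self-loops.

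The *class* of a state is the pair formed by its last bit and the parity of the number of bits read. For each $i<\kappa$ and each of the four classes $\gamma$, introduce the existential placeholder "robot $i$ is outside class $\gamma$, or robot $i+1$ is in class $\gamma$." These $k=4(\kappa-1)$ placeholders all hold exactly when all robots have the same class.

Every move changes the parity. So at each step either all robots wait or all read the same bit. Let $a$ say that all robots have finished reading. The task is feasible exactly when a $\kappa$-clique exists, which proves (i).

(ii) It is NP-complete to decide whether given deterministic automata over a one-letter alphabet accept a common word; see [19]. Use the automata as robots, without adding self-loops, and let $a$ say that all of them are in accepting states. ∎
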